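# A Short Proof That Learning Traps Survive Optimal Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent learns about one of finitely many parameters from the outcomes of her own actions, one of which reveals nothing. Loertscher and McLennan (2012) gave a condition on her myopic policy under which, for every small discount factor, optimal behavior leads with positive probability to a limiting belief at which that action is taken. Their proof passes through a differentiable perturbation theory for dynamic programs. We obtain the theorem from one comparison between the optimal action and the myopic action, followed by Markov's inequality. Neither the value function nor the optimal policy is differentiated, and the spaces of beliefs and actions need not have the same dimension.

**Keywords**: Bayesian learning, incomplete learning, optimal experimentation, Lyapunov functions.

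## 1 Introduction

An agent who learns from her own choices also decides how much evidence she will see. If her beliefs approach a point at which her preferred action is uninformative, the evidence may dry up so quickly that she never discovers the truth. One might hope that any concern for the future would make her experiment enough to prevent this.

The central result of Loertscher and McLennan (2012), henceforth LM, is that it need not. Suppose the myopic policy takes an uninformative action at a belief $\omega^*$, and let $r$ be the distance from the current belief to $\omega^*$. Their Theorem 3 says that if $\ln r$ has negative drift under the linearized myopic dynamics, then for small discount factors $\delta$ the optimal policy also produces convergence to $\omega^*$ with positive probability. This paper gives a short, self-contained proof of that theorem, and of their Theorem 1, which treats a fixed policy.

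The idea is as follows. Since beliefs form a martingale, subtracting an affine function of the belief from the reward does not affect behavior. After a suitable subtraction the value function is of order $r^2$, so the agent will pay at most a multiple of $\delta r^2$ for an experiment. Departures from the myopic action have a quadratic cost, so hers is at most a multiple of $\sqrt{\delta}\,r$. An error of this size cannot reverse a strictly negative drift.

Incomplete learning by an optimizing agent goes back to Rothschild (1974), and McLennan (1984) found traps of the present kind with two parameters. LM allow any finite number. They show that the optimal policy depends continuously on $\delta$ in the $C^1$ topology, using a contraction on the $C^2$ functions on a manifold with corners. They then use degree theory to find a belief at which the uninformative action is still taken, and they bound the probability of escape by stochastic domination. None of these steps is needed here.

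The closest work in method is Kaji et al. (2026), who treat Gaussian linear regression with any discount factor below one. They also avoid smoothness of the optimal policy, by showing that it stays near a smooth map and that incomplete learning passes to all policies near that map. Our argument has the same two-part design. Their smooth map is constructed from an auxiliary Bellman problem, whereas we compare directly with the myopic policy, so there is nothing to construct.

Several other ingredients have precedents. That a little information has no first order value is the theme of Radner and Stiglitz (1984). Bounding a value function by a weight function is a familiar device (Wessels (1977)), as is deducing a square root bound on maximizers from quadratic growth (Bonnans and Shapiro (2000)). The replacement of a logarithm by a small power is borrowed from the theory of iterated random maps (Barnsley et al. (1988); see Stenflo (2012) for a survey). Related stability criteria appear in Ellison and Fudenberg (1995) and Smith and Sørensen (2000). The contribution here is the estimate in Proposition 2, which takes the place of LM's perturbation theory.

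Section 2 sets out the model and Section 3 gives an example. Section 4 shows that a trap persists when the policy is changed by a small multiple of $r$. Section 5 shows that optimal experimentation is such a change, and ends with the main theorem. Section 6 compares the result with LM's.

## 2 The Model

The set $\Theta$ of *parameters* and the set $Y$ of *outcomes* are finite, with $|\Theta|\ge 2$. The set $\Omega$ of *beliefs* is the simplex of probability vectors on $\Theta$, and the set $A$ of *actions* is open in $\mathbb{R}^n$. Under parameter $\theta$, action $a$ yields outcome $y$ with probability $q_\theta(y|a)>0$, which is a $C^1$ function of $a$. At belief $\omega$, the probability of $y$ and the resulting posterior are

$$Q(y|\omega,a)=\sum_\theta \omega_\theta q_\theta(y|a),\qquad \beta_\theta(\omega,a,y)=\frac{\omega_\theta q_\theta(y|a)}{Q(y|\omega,a)}.$$

For $f:\Omega\to\mathbb{R}$ write

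$$Kf(\omega,a)=\sum_y Q(y|\omega,a)\,f(\beta(\omega,a,y)).$$

Since $\sum_y Q(y|\omega,a)\beta(\omega,a,y)=\omega$, every affine function $\ell$ satisfies $K\ell(\omega,a)=\ell(\omega)$.

A *policy* is a Borel map $\pi:\Omega\to A$. It generates a Markov chain $\{\tilde\omega_t\}$ that moves from $\omega$ to $\beta(\omega,\pi(\omega),y)$, where $y$ is drawn from $Q(\cdot|\omega,\pi(\omega))$. We write $\Pr_\omega$ for the law of the chain started at $\omega$.

Fix a belief $\omega^*$ with full support and an *uninformative* action $a^*$, meaning that $q_\theta(y|a^*)=q^*(y)$ does not depend on $\theta$. Thus $\beta(\omega,a^*,y)=\omega$. Let $|\cdot|$ be the Euclidean norm, let $\|\cdot\|$ be any norm on $\mathbb{R}^\Theta$, and put

$$r(\omega)=\|\omega-\omega^*\|,\qquad H_0=\Big\{x\in\mathbb{R}^\Theta:\sum_\theta x_\theta=0\Big\},\qquad S=\{\sigma\in H_0:\|\sigma\|=1\}.$$

We call $\omega^*$ a *trap* for a policy if, for every $c<1$, we have $\Pr_\omega(\tilde\omega_t\to\omega^*)>c$ for all $\omega$ in some neighborhood of $\omega^*$. Conditioning on $\tilde\omega_0$ then gives the conclusion in LM's form: for every sufficiently small neighborhood $U$ of $\omega^*$, if $\Pr(\tilde\omega_0\in U)>0$, then $\Pr(\tilde\omega_t\to\omega^*)>0$.

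Let $\pi$ be a $C^1$ policy with $\pi(\omega^*)=a^*$, and let $M_y:H_0\to H_0$ be the derivative of $\omega\mapsto\beta(\omega,\pi(\omega),y)$ at $\omega^*$. (LM write $\sigma+\nu(\sigma,0,y)$ for $M_y\sigma$.) The map $(\omega,b)\mapsto\beta(\omega,\pi(\omega)+b,y)$ is differentiable at $(\omega^*,0)$, so as $r(\omega)+|a-\pi(\omega)|\to0$,

$$\beta(\omega,a,y)-\omega^*=M_y(\omega-\omega^*)+o(r(\omega))+O(|a-\pi(\omega)|).\tag{1}$$

The following result contains LM's Theorem 1 and is proved in Section 4. We set $\ln 0=-\infty$.

**Theorem 1.** *Let $\pi$ be a $C^1$ policy with $\pi(\omega^*)=a^*$. If*

$$\sum_y q^*(y)\ln\|M_y\sigma\|<0\quad\text{for all }\sigma\in S,\tag{$*$}$$

*then $\omega^*$ is a trap for $\pi$.*

Now give the agent a reward function $u:\Omega\times A\to\mathbb{R}$. We make two assumptions, both of which LM also make.

**(U1)** The function $u$ is $C^2$. For each $\omega$, $u(\omega,\cdot)$ has a unique maximizer $\pi_0(\omega)$, at which the Hessian $D_{aa}u$ is negative definite.

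Let $v(\omega)=u(\omega,\pi_0(\omega))$ be the myopic payoff, and let $g(\omega,a)=v(\omega)-u(\omega,a)\ge0$ be the current *loss* from choosing $a$.

**(U2)** There is a compact $D\subset\Omega\times A$ outside of which $g$ is bounded away from zero.

For $0\le\delta<1$, a policy $\pi_\delta$ is *optimal* if, from every initial belief, it maximizes $\mathbf{E}\sum_t\delta^t u(\tilde\omega_t,\tilde a_t)$ among all history dependent ways of choosing the actions $\tilde a_t$. Its payoff $V$ is bounded, because $\min v\le(1-\delta)V\le\max v$. Acting myopically once and then returning to $\pi_\delta$ cannot be an improvement, so for all $\omega$,

$$v(\omega)+\delta KV(\omega,\pi_0(\omega))\ \le\ V(\omega)\ =\ u(\omega,\pi_\delta(\omega))+\delta KV(\omega,\pi_\delta(\omega)).\tag{2}$$

LM's statement includes small negative $\delta$. Following their construction, we then take optimality to mean that $\pi_\delta$ attains the maximum in the Bellman equation $V(\omega)=\max_{a:(\omega,a)\in D}(u+\delta KV)(\omega,a)$, with $V$ bounded. This also gives (2), since $D$ contains the graph of $\pi_0$. The only consequence of optimality that we use is that (2) holds for a bounded $V$.

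**Remark:** Optimal policies exist for small $|\delta|$, for the usual reasons. Let $A_0$ be the projection of $D$ on $A$. The map $V\mapsto\max_{a\in A_0}(u+\delta KV)$ is a contraction of the continuous functions on $\Omega$, and its fixed point is bounded by $\max|v|/(1-|\delta|)$. For small $|\delta|$, (U2) implies that $\pi_0(\omega)$ does better than any $a$ with $(\omega,a)\notin D$. The lexicographically least maximizer is therefore an optimal policy.

The main theorem, stated and proved at the end of Section 5, says that if $\pi_0$ satisfies the hypotheses of Theorem 1 and $|\delta|$ is small, then $\omega^*$ is a trap for every optimal policy.

## 3 An Example

The hypotheses can be met for any number $N\ge2$ of parameters. Let $A=(-1,1)^\Theta$, $Y=\{-1,1\}$, and $q_\theta(y|a)=(1+ya_\theta)/2$, and let the realized reward be $y-|a|^2$. The agent thus sets $N$ costly instruments, only one of which has any effect. We have

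$$u(\omega,a)=\omega\cdot a-|a|^2,\qquad \pi_0(\omega)=\omega/2,\qquad g(\omega,a)=|a-\omega/2|^2,$$

so (U1) holds, and (U2) holds with $D=\Omega\times[-\tfrac34,\tfrac34]^\Theta$. If $\omega^*$ is the uniform belief, then $a^*=\omega^*/2$ is uninformative. Differentiating $\beta_\theta(\omega,\pi_0(\omega),y)=\omega_\theta(2+y\omega_\theta)/(2+y|\omega|^2)$ along $H_0$ gives

$$M_y\sigma=\frac{2N+2y}{2N+y}\,\sigma,\qquad\text{while}\qquad q^*(y)=\frac{2N+y}{4N}.$$

The two multipliers are positive and distinct, and their mean under $q^*$ is one. Hence $(*)$ follows from strict concavity of the logarithm. Here $A$ has dimension $N$ and $\Omega$ has dimension $N-1$, a case that LM's Theorem 3 excludes.

## 4 The Probability of Escape

Throughout this section $\pi$ satisfies the hypotheses of Theorem 1. We first show that a small power of $r$ shrinks in expectation, even if the action is slightly different from the one $\pi$ prescribes.

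**Lemma 1.** *There are $p,\lambda,\varepsilon\in(0,1)$ such that $K(r^p)(\omega,a)\le\lambda\, r(\omega)^p$ whenever*

$$r(\omega)<\varepsilon\quad\text{and}\quad|a-\pi(\omega)|\le\varepsilon\, r(\omega).\tag{3}$$

*Proof.* Let $F_p(\sigma)=\sum_y q^*(y)\|M_y\sigma\|^p$. For every $z\ge0$, $(z^p-1)/p$ decreases to $\ln z$ as $p\downarrow0$. Hence the open sets $\{\sigma\in S:F_p(\sigma)<1\}$ grow as $p\downarrow 0$, and by $(*)$ they cover $S$. Since $S$ is compact, we can fix $p,\lambda\in(0,1)$ with $\max_S F_p<\lambda$.

If $\omega=\omega^*$, then (3) forces $a=a^*$, and both sides of the asserted inequality vanish. Otherwise write $\omega=\omega^*+s\sigma$ with $s>0$ and $\sigma\in S$, so that

$$\frac{K(r^p)(\omega,a)}{r(\omega)^p}=\sum_y Q(y|\omega,a)\,\Big\|\frac{\beta(\omega,a,y)-\omega^*}{s}\Big\|^p .$$

As $\varepsilon\to0$ we have $Q(y|\omega,a)\to q^*(y)$ and, by (1), $(\beta(\omega,a,y)-\omega^*)/s-M_y\sigma\to0$, uniformly over the pairs satisfying (3). Since $\|\cdot\|^p$ is uniformly continuous, the difference between the sum and $F_p(\sigma)$ tends to zero uniformly. For small $\varepsilon$ the sum is therefore at most $\lambda$. □

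**Proposition 1.** *Let $p,\lambda,\varepsilon$ be as in Lemma 1, and let $\pi'$ be any policy with $|\pi'(\omega)-\pi(\omega)|\le\varepsilon\, r(\omega)$ whenever $r(\omega)<\varepsilon$. Then the chain generated by $\pi'$ satisfies*

$$\Pr\nolimits_\omega(\tilde\omega_t\to\omega^*)\ \ge\ 1-\frac{r(\omega)^p}{(1-\lambda)\varepsilon^p}\quad\text{for all }\omega\in\Omega.\tag{4}$$

*In particular, $\omega^*$ is a trap for $\pi'$.*

*Proof.* Let $Z_t=r(\tilde\omega_t)^p$ if $r(\tilde\omega_s)<\varepsilon$ for all $s<t$, and let $Z_t=0$ otherwise. Lemma 1 gives $\mathbf{E}Z_{t+1}\le\lambda\,\mathbf{E}Z_t$, so $\mathbf{E}\sum_t Z_t\le r(\omega)^p/(1-\lambda)$. By Markov's inequality, the probability that $\sum_t Z_t<\varepsilon^p$ is at least the right side of (4). On this event there is no first date at which $r(\tilde\omega_t)\ge\varepsilon$. Hence $\sum_t r(\tilde\omega_t)^p=\sum_tZ_t<\infty$, and $\tilde\omega_t\to\omega^*$. □

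*Proof of Theorem 1.* Take $\pi'=\pi$ in Proposition 1. □

## 5 Comparison with the Myopic Policy

Assume now that (U1) and (U2) hold and that $\pi=\pi_0$ satisfies the hypotheses of Theorem 1. Define the affine function

$$\ell(\omega)=u(\omega^*,a^*)+D_\omega u(\omega^*,a^*)(\omega-\omega^*).$$

We need three bounds for the one period problem.

**Lemma 2.** *There is a $C\ge1$ such that for all $(\omega,a)\in\Omega\times A$:*

*(a) $|v(\omega)-\ell(\omega)|\le C\,r(\omega)^2$;*

*(b) $\min\{1,|a-\pi_0(\omega)|^2\}\le C\,g(\omega,a)$;*

*(c) $K(r^2)(\omega,a)\le C\,\big(r(\omega)^2+g(\omega,a)\big)$.*

*Proof.* It is enough to find a constant for each part separately.

(a) Near $\omega^*$ this is Taylor's theorem for $u$ at $(\omega^*,a^*)$, because $D_au(\omega^*,a^*)=0$ and $|\pi_0(\omega)-a^*|=O(r(\omega))$. Away from $\omega^*$ it holds because $v-\ell$ is bounded.

(b) The graph of $\pi_0$ is compact. So there are $\eta,c>0$ such that whenever $|a-\pi_0(\omega)|\le\eta$, the point $a$ lies in $A$ and the eigenvalues of $D_{aa}u(\omega,a)$ are at most $-2c$. For these pairs Taylor's theorem gives $g(\omega,a)\ge c|a-\pi_0(\omega)|^2$. On the pairs with $|a-\pi_0(\omega)|\ge\eta$, the loss $g$ is bounded away from zero: inside $D$ by compactness and uniqueness of the maximizer, and outside $D$ by (U2).

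(c) There is a $C'$ such that

$$r(\beta(\omega,a,y))^2\le C'\big(r(\omega)^2+\min\{1,|a-\pi_0(\omega)|^2\}\big).$$

This follows from (1) when the expression in parentheses is small, and from boundedness of $r$ otherwise. Apply (b) and average over $y$. □

The key step bounds what an optimizing agent pays for experimentation. Write $g_\delta(\omega)=g(\omega,\pi_\delta(\omega))$.

**Proposition 2.** *If $|\delta|\le1/(4C^2)$ and $\pi_\delta$ is optimal, then $g_\delta\le 8C^2|\delta|\,r^2$ on $\Omega$.*

*Proof.* Let $W=V-\ell/(1-\delta)$. Since $K\ell=\ell$, (2) becomes

$$\delta KW(\omega,\pi_0(\omega))\ \le\ (W-v+\ell)(\omega)\ =\ \delta KW(\omega,\pi_\delta(\omega))-g_\delta(\omega).\tag{5}$$

Put $\kappa=2C^2|\delta|\le\frac12$ and $m=\sup_\Omega\,(|W|-2Cr^2)$. Then $m$ is finite because $W$ is bounded, and $m\ge0$ because $r(\omega^*)=0$. From $|W|\le 2Cr^2+m$ and Lemma 2(c),

$$|\delta KW(\omega,a)|\le\kappa\big(r(\omega)^2+g(\omega,a)\big)+|\delta|m .$$

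Using this at both ends of (5), and recalling that $g(\omega,\pi_0(\omega))=0$, we obtain

$$-\kappa r^2-|\delta|m\ \le\ W-v+\ell\ \le\ \kappa r^2+|\delta|m-(1-\kappa)g_\delta.\tag{6}$$

Since $g_\delta\ge0$, (6) and Lemma 2(a) give $|W|\le(C+\kappa)r^2+|\delta|m\le2Cr^2+|\delta|m$. Thus $m\le|\delta|m$, so $m=0$. Comparing the two ends of (6) now yields $(1-\kappa)g_\delta\le2\kappa r^2$, and hence $g_\delta\le4\kappa r^2$. □

The main theorem, which contains LM's Theorem 3, follows at once.

**Theorem 2.** *Suppose that $u$ satisfies (U1) and (U2), and that the myopic policy $\pi_0$ satisfies the hypotheses of Theorem 1. Then there is a $\bar\delta>0$ such that, for every $\delta\in(-\bar\delta,\bar\delta)$, the belief $\omega^*$ is a trap for every optimal policy $\pi_\delta$. Moreover, (4) holds with constants that do not depend on $\delta$ or $\pi_\delta$.*

*Proof.* Take $\varepsilon$ from Lemma 1, applied to $\pi_0$, and $C$ from Lemma 2. Let $\bar\delta=\varepsilon^2/(8C^3)$. For $|\delta|<\bar\delta$, Lemma 2(b) and Proposition 2 give

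$$\min\{1,|\pi_\delta(\omega)-\pi_0(\omega)|^2\}\le 8C^3|\delta|\,r(\omega)^2\le\varepsilon^2r(\omega)^2 .$$

If $r(\omega)<\varepsilon$, the right side is less than one, so $|\pi_\delta(\omega)-\pi_0(\omega)|\le\varepsilon\,r(\omega)$. Apply Proposition 1 with $\pi'=\pi_\delta$. □

## 6 Concluding Remarks

Theorem 2 omits several of LM's hypotheses. The likelihoods are $C^1$ rather than $C^2$, the second derivatives of $u$ need not be Lipschitz, $D$ is only required to be compact, and the dimensions of $A$ and $\Omega$ may differ. LM use equality of dimensions in the degree argument showing that $\pi_\delta(\omega^*)=a^*$. Here that identity is the case $r=0$ of Proposition 2.

LM also assume that $D\pi_0(\omega^*)$ is nonsingular. Its injectivity is already implied by $(*)$: if $D\pi_0(\omega^*)\sigma=0$ for some $\sigma\in S$, then $M_y\sigma=\sigma$ for all $y$, and the sum in $(*)$ is zero. The additional dimensions covered by Theorem 2 are therefore those with $n>|\Theta|-1$, as in Section 3.

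LM's intermediate Theorem 2, on smooth solutions of general dynamic programs, is neither used nor reproved here. Our argument says nothing about whether the optimal policy is unique or smooth, and the existence of the trap does not depend on either property.
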